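# The Exact Value of Property Inference from Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A party that contributes part of a training set can choose its contribution so that the trained model reveals how common some property is in everyone else's data. Chase, Ghosh and Mahloujifar proved that such an attack works against nearly Bayes-optimal learners, provided that enough points have label uncertainty inside a specific window. Their condition is only sufficient, and it can fail even when labels are noiseless.

We determine the asymptotic minimax value of their game for all atomless data distributions. If the learner must have excess risk at most $\varepsilon$, the best adversary wins against the best learner with probability $\frac12+\frac1{2k}$, where $k$ is a positive integer or infinity. Here $k$ is the first index at which a certain sequence of thresholds exceeds $\varepsilon$, and the result covers all but finitely many $\varepsilon>0$. The optimal attack uses only predicted labels. The matching defense withstands arbitrary poison and white-box access.

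For learners that are accurate on every distribution, we compute all the thresholds. For frequencies $t_0<t_1$ with $t_0+t_1\le1$ and a small poisoning rate $p$, complete leakage is unavoidable below
$$\varepsilon_1=p\cdot\frac{\sqrt{t_1}-\sqrt{t_0}}{\sqrt{t_1}+\sqrt{t_0}}$$
and avoidable above it. No uncertain points are needed.

## I. Introduction

Organizations that train a model together may still want to keep the composition of their data confidential. The share of customers in a demographic group, or of messages with a given sentiment, can be sensitive even when no single record is exposed.

**Inference Attacks:** A property inference attack recovers such a frequency from a trained model [2, 3]. Differential privacy protects individual records and does not rule these attacks out.

**Poisoning Attacks:** Chase, Ghosh and Mahloujifar [1] showed that a malicious contributor can turn the learner's accuracy against it. The adversary adds points that have the property and labels them all 1. This reverses the optimal prediction on some ambiguous points when the property is rare, but not when it is common. An accurate model must then reveal which case holds.

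**Limits of the Leakage:** That argument analyzes one poisoning strategy on favorable distributions. It does not say whether another strategy does better, or whether a learner can escape by giving up some accuracy. We study the following question:

> *How much must a learner of a given accuracy leak to the best poisoning adversary?*

**Attack Model:** We use the game of [1]. The adversary submits a $p$ fraction of the training set without seeing the rest. It then queries the model for labels and guesses whether the clean data has frequency $t_0$ or $t_1$.

**Main Contributions:**

- **The value of the game.** We give an attack and a defense whose guarantees match (Theorem 5). The optimal winning probability takes only the values $1,\frac34,\frac23,\frac58,\dots$ and $\frac12$. This holds both for the class of distributions used in [1] and for the class of all distributions.
- **Explicit thresholds.** For the class of all distributions, the thresholds depend on the data only through two Bayes errors (Theorem 6). In particular, every universally consistent learner leaks completely at every positive poisoning rate, unless the labels are pure noise.
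- **A stronger finite-sample attack.** Theorem 7 contains the guarantee proved in [1]. On instances satisfying their hypothesis, it tolerates twice the excess risk (Corollary 8). It also applies where their hypothesis fails.
- **An attack from samples.** A label-flipping attack that needs no conditional label probabilities comes within a factor of two of the first threshold on noiseless data (Proposition 15).

### A. Organization

Sections II–IV cover earlier work, a motivating example and the threat model. Section V states the main results and analyzes the attack, and Section VI gives the defense. Sections VII and VIII present the label-flipping attack and numerical values. Section IX lists open questions. The appendix contains the deferred proofs.

## II. Related Work

Property inference was introduced by Ateniese et al. [2], extended to neural networks by Ganju et al. [3], and formalized as distribution inference by Suri and Evans [6]. The closest work to ours is [1]. We take from it the game, the notion of an approximately Bayes-optimal learner, and the idea of querying points whose optimal label depends on the secret frequency.

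The closest subsequent attack is SNAP, by Chaudhari et al. [4]. It flips labels, analyzes the effect on model confidences, and separates the two cases by fitting Gaussians to logits. It also has a label-only version with a tuned poisoning rate, and it handles large properties by poisoning a smaller subpopulation. Our poison distributions share the ideas of flipping, tuning and concentrating. Tramèr et al. [5] use poisoning to expose individual records. To our knowledge, no earlier work proves a poisoning strategy optimal for this game or gives a matching learner.

On the defensive side, Hartmann et al. [7] identify sources of distribution leakage, and Chen and Ohrimenko [8] protect global properties by adding noise to released statistics. Naidu [10] bounds a model's gap in positive prediction rates in terms of its equalized-odds disparity. Lin et al. [9] hide summary statistics in data release by quantization, and match their lower bounds up to constant factors in several cases. These guarantees do not address an adversary who chooses part of the training set.

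Several of our tools are standard. The attack uses a hybrid argument [11]. The defense uses a randomly shifted partition, as in approximation algorithms [12] and reproducible learning [13], and is related to uniform noise for $(0,\delta)$-differential privacy [14]. The quantity we call conflict is a Jensen gap of the Bayes error [15], of the kind used in lower bounds for stochastic optimization [16].

## III. Property Inference Attacks

The following example shows what the known guarantee leaves open.

**Example 1.** Several firms train a classifier on records with continuous features that determine the label. One firm supplies 10% of the data and wants to know whether women make up 40% or 60% of the remainder. No point is ambiguous, so the theorem of [1] gives nothing. Our results show that any learner whose excess risk is eventually at most 1.00% on every distribution reveals the answer with probability tending to 1. If 1.02% is allowed, some learner reduces every adversary to random guessing in the limit.

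**Why intermediate values arise.** When the two frequencies are close, the adversary can spend some of its budget on correctly labeled points that shift the overall frequency. The learner cannot tell who contributed these points. To leak nothing, it must behave identically along a whole sequence of training distributions. If accuracy forces different behavior at the two ends of a sequence with $k$ steps, then the average step leaks at least $1/k$. We show that this is the only obstruction to privacy.

## IV. Threat Model

**Notation.** The instance space $\mathcal X$ is $\mathbb R^d$ or a finite set, and labels lie in $\{0,1\}$. All sets and functions are Borel. We write $\|\cdot\|$ for the total variation norm of a signed measure, which is the $\ell_1$ norm on a finite set. The statistical distance between distributions $P$ and $P'$ is $\frac12\|P-P'\|$.

**Property Inference:** Fix a property $f:\mathcal X\to\{0,1\}$. Let $D_+$ and $D_-$ be distributions of labeled examples concentrated on $f=1$ and $f=0$, with instance marginals $X_+$ and $X_-$. Fix $0\le t_0<t_1\le1$ and a rational $p\in(0,1)$, and put
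$$D_t=tD_++(1-t)D_-,\qquad \Delta=t_1-t_0,\qquad v=(1-p)\Delta\,(D_+-D_-).$$
Sample sizes $n$ range over the integers for which $pn$ is an integer.

**Property Inference with Poisoning:** A learner $L$ is a possibly randomized map from training sets to classifiers $h:\mathcal X\to\{0,1\}$. The game of [1] is as follows.

> **Game PIWP**
> 1. The challenger draws a uniform bit $b$ and $(1-p)n$ independent examples from $D_{t_b}$.
> 2. The adversary, who sees neither, submits $pn$ labeled examples.
> 3. The challenger runs $L$ on all $n$ examples, in random order, and obtains $h$.
> 4. The adversary queries $h$, outputs a bit, and wins if this bit equals $b$.

The proof in [1] treats the training set as an i.i.d. sample. It therefore analyzes a variant that we call the *mixture game*: the adversary chooses a distribution $Q$, and $L$ receives $n$ independent examples from $(1-p)D_{t_b}+pQ$. We analyze our attack in both games. The main theorem concerns PIWP itself.

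**Assumptions on the Parties' Knowledge:** Both parties know $f,D_+,D_-,p,t_0,t_1$ and the accuracy requirement. The theoretical attack of [1] likewise uses the conditional label probabilities. Our adversaries need no other information about $L$.

## V. Attack against Bayes-Optimal Classifiers

We begin with the accuracy requirement.

**Definition 2 (Accuracy).** Let
$$\mathsf{Risk}(h,P)=\Pr_{(x,y)\gets P}[h(x)\ne y],\qquad \mathsf{Bayes}(P)=\min_h\mathsf{Risk}(h,P),$$
and let $\mathsf{Exc}(h,P)=\mathsf{Risk}(h,P)-\mathsf{Bayes}(P)$. Write $\delta_n(P)$ for the probability that $L$, given $n$ independent examples from $P$, outputs $h$ with $\mathsf{Exc}(h,P)>\varepsilon$.

The learner is *$(\varepsilon,\delta)$-Bayes optimal* for a class $\mathcal C$ at sample size $n$ if $\delta_n(P)\le\delta$ for all $P\in\mathcal C$. It is *$\varepsilon$-accurate* on $\mathcal C$ if $\delta_n(P)\to0$ for each $P\in\mathcal C$.

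Two classes are of particular interest. One is the class $\mathcal A$ of all distributions. The other is the class $\mathcal D_f$ of [1], which is the convex hull of $D_+$, $D_-$ and $(X_+,1)$.

Define the signed measure $s_P(E)=P(E\times\{0\})-P(E\times\{1\})$. Its density with respect to the instance marginal is the signed certainty $\mathsf{crt}(x,P)=1-2\Pr[Y=1\mid X=x]$ of [1]. In terms of its positive and negative parts,
$$\mathsf{Exc}(h,P)=\int h\,ds_P^++\int(1-h)\,ds_P^-.\tag{1}$$
We use (1) to define $\mathsf{Exc}$ also for signed measures $P$ and for $h$ with values in $[0,1]$. It is affine in $h$, and it is convex and 1-Lipschitz in $P$.

Next we measure how hard it is to serve two distributions with one classifier.

**Definition 3 (Conflict).** For $\theta\in[0,1]$, let
$$\Gamma_\theta(P,P')=\min_h\big[(1-\theta)\mathsf{Exc}(h,P)+\theta\,\mathsf{Exc}(h,P')\big].$$
The *conflict* of $P$ and $P'$ is $\Gamma(P,P')=\max_\theta\Gamma_\theta(P,P')$.

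The Lipschitz property of (1) makes $\Gamma$ continuous. Let $s,s'$ be densities of $s_P,s_{P'}$ with respect to a common measure $\mu$. Minimizing pointwise gives
$$\Gamma_\theta(P,P')=\int_{\{ss'<0\}}\min\{(1-\theta)|s|,\ \theta|s'|\}\,d\mu.\tag{2}$$
For distributions, linearity of the risk also gives
$$\Gamma_\theta(P,P')=\mathsf{Bayes}\big((1-\theta)P+\theta P'\big)-(1-\theta)\mathsf{Bayes}(P)-\theta\,\mathsf{Bayes}(P').\tag{3}$$

**Definition 4 (Chains and thresholds).** For an integer $k\ge1$, put $p_k=p-(k-1)(1-p)\Delta$. If $p_k\ge0$ and $R$ is a distribution of labeled examples, the *$k$-chain with payload $R$* consists of the distributions
$$P_j=(1-p)\big[(t_0+j\Delta)D_++(1-t_1+(k-j)\Delta)D_-\big]+p_kR,\qquad 0\le j\le k.$$
The *threshold* $\varepsilon_k(\mathcal C)$ is the supremum of $\Gamma(P_0,P_k)$ over $k$-chains whose ends $P_0,P_k$ lie in $\mathcal C$. It is $0$ if there is no such chain.

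Only finitely many thresholds are nonzero. If $p_k=0$, both ends are mixtures of $D_+$ and $D_-$ and share a Bayes classifier, so a chain with positive conflict has $p_k>0$. Two distributions $P,P'$ are the ends of a $k$-chain exactly when
$$P'=P+kv\quad\text{and}\quad P\ge(1-p)\big[t_0D_++(1-t_1+k\Delta)D_-\big].\tag{4}$$

The thresholds determine the value of the game.

**Theorem 5 (Main theorem).** *Let $\mathcal X=\mathbb R^d$, and let $X_+$ and $X_-$ be atomless. Let $\mathcal C$ be either $\mathcal A$, or a convex class that contains $D_+,D_-$ and is compact in total variation, such as $\mathcal D_f$. Let $\varepsilon>0$ differ from every $\varepsilon_k(\mathcal C)$, and put*
$$k^*=\min\{k:\varepsilon_k(\mathcal C)>\varepsilon\},$$
*with $\min\emptyset=\infty$ and $1/\infty=0$. Then, as $n\to\infty$:*

1. *There is an adversary, making $O(\log n)$ label queries, that wins PIWP with probability at least $\frac12+\frac1{2k^*}-o(1)$ against every learner that is $\varepsilon$-accurate on $\mathcal C$.*
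2. *There is a learner, $\varepsilon$-accurate on $\mathcal C$, against which every adversary wins PIWP with probability at most $\frac12+\frac1{2k^*}+o(1)$. The bound is uniform over adversaries, even those given the entire classifier. For compact $\mathcal C$, this learner is $(\varepsilon,o(1))$-Bayes optimal for $\mathcal C$.*

For $\mathcal A$ the thresholds are explicit. Put $a_\pm=\|s_{D_\pm}\|=1-2\,\mathsf{Bayes}(D_\pm)$.

**Theorem 6 (Thresholds).** *Let $X_+,X_-$ be atomless and $p_k\ge0$. Write $u_+=t_0+\theta k\Delta$ and $u_-=1-t_1+(1-\theta)k\Delta$. Then*
$$\varepsilon_k(\mathcal A)=(1-p)k\Delta\cdot\sup\ \theta(1-\theta)(m_++m_-),\tag{5}$$
*where the supremum is over $\theta\in(0,1)$ and $m_\pm\in[0,a_\pm]$ with $u_+m_++u_-m_-\le p_k/(1-p)$. If atoms are allowed, the right side remains an upper bound.*

*In the atomless case, if $t_0+t_1\le1$ and $p/(1-p)\le a_+\sqrt{t_0t_1}$, then*
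$$\varepsilon_k(\mathcal A)=p_k\cdot\frac{\sqrt{t_0+k\Delta}-\sqrt{t_0}}{\sqrt{t_0+k\Delta}+\sqrt{t_0}}.\tag{6}$$

Replacing $f$ by $1-f$ if necessary, one can always arrange $t_0+t_1\le1$. The two theorems have the following consequences.

- If $a_++a_->0$, then $\varepsilon_1(\mathcal A)>0$ for every $p>0$. Every universally consistent learner, such as a suitable nearest-neighbor rule [17], then loses with probability tending to 1.
- If $p\le(1-p)\Delta$, only $\varepsilon_1$ can be nonzero. The value drops from $1$ directly to $\frac12$.
- Every value $\frac12+\frac1{2k}$ occurs. In (6), $\varepsilon_j/\Delta\to pj/(4t_0)$ as $\Delta\to0$, so $\varepsilon_1<\dots<\varepsilon_k$ for small $\Delta$.

The attack also has a finite-sample guarantee, which allows atoms.

**Theorem 7 (Attack).** *Let $P_0,\dots,P_k$ be a $k$-chain with $\Gamma=\Gamma(P_0,P_k)>\varepsilon\ge0$, and let $\beta\in(0,1)$.*

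*(a) If $L$ is $(\varepsilon,\delta)$-Bayes optimal for $\{P_0,P_k\}$ at sample size $n$, then an adversary making $q=\lceil2\ln(1/\beta)/(1-\varepsilon/\Gamma)^2\rceil$ label queries wins the mixture game with probability at least*
$$\frac12+\frac{1-2\delta-2\beta}{2k}.$$

*(b) Suppose $L$ has this guarantee for a convex class containing $P_0,P_k,D_+,D_-$. Let $0<\eta\le p_k$ and $\varepsilon+2\eta<\Gamma$. Then the same bound, less $14/(\eta\sqrt n)$, holds in PIWP, with $\varepsilon+2\eta$ replacing $\varepsilon$ in $q$.*

We now compare this with the main theorem of [1]. For $\tau\in(0,1]$, let
$$C_\tau=\Big\{x: f(x)=1,\ \ \frac{p+2\tau t_1}{t_1(1-p)}<\mathsf{crt}(x,D_+)\le\frac{p-2\tau t_0}{t_0(1-p)}\Big\}.$$
That theorem gives winning probability $1-2\delta$ against learners that are $(\varepsilon,\delta)$-Bayes optimal for $\mathcal D_f$, provided $C_\tau$ has clean probability greater than $2\varepsilon/\tau$. Its proof uses this hypothesis under both $D_{t_0}$ and $D_{t_1}$, so the hypothesis reads $t_0X_+(C_\tau)>2\varepsilon/\tau$.

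**Corollary 8.** *If $t_0X_+(C_\tau)>2\varepsilon/\tau$, then $\varepsilon_1(\mathcal D_f)>2\varepsilon$. For every $\beta\in(0,1)$, some adversary then wins the mixture game with probability at least $1-\delta-\beta$ against every $(2\varepsilon,\delta)$-Bayes optimal learner for $\mathcal D_f$.*

**Remark 9 (The role of the class).** Suppose labels are a function of the instance and $p<(1-p)t_0$. Then every $\varepsilon_k(\mathcal D_f)$ is zero, as we check in the appendix. By Theorem 5, accuracy on $\mathcal D_f$ alone forces no leakage on such atomless instances, whereas $\varepsilon_1(\mathcal A)>0$. Any result that removes the uncertainty hypothesis must therefore require accuracy beyond $\mathcal D_f$.

### A. Attack Description

Fix a $k$-chain with payload $R$ and conflict $\Gamma>\varepsilon$. The adversary draws $j$ uniformly from $\{0,\dots,k-1\}$ and poisons with the distribution $Q_j$ given by
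$$pQ_j=(1-p)\Delta\big[jD_++(k-1-j)D_-\big]+p_kR.$$

Let $\theta$ attain $\Gamma$, and let $s,s'$ be densities of $s_{P_0},s_{P_k}$. By (2),
$$d\nu=\Gamma^{-1}\,\mathbf 1[ss'<0]\,\min\{(1-\theta)|s|,\theta|s'|\}\,d\mu$$
is a probability distribution. The adversary queries $h$ on $q$ independent points from $\nu$ and compares the answers with $g=\mathbf 1[s<0]$, a Bayes classifier for $P_0$. It outputs 1 exactly when the fraction of disagreements exceeds
$$\frac12+\Big(\frac12-\theta\Big)\frac\varepsilon\Gamma.$$
We call this procedure *the test*. It does not depend on $j$.

### B. Evaluating the Attack

**Effect of poisoning on the distribution.** Comparing the coefficients of $D_+$, $D_-$ and $R$ shows that
$$(1-p)D_{t_b}+pQ_j=P_{j+b}.\tag{7}$$
The secret bit thus moves the training distribution one step along the chain.

**Effect on the classifier.** Accurate classifiers for the two ends give opposite outcomes.

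**Claim 10.** *If $\mathsf{Exc}(h,P_0)\le\varepsilon$, the test outputs 1 with probability at most $\beta$. If $\mathsf{Exc}(h,P_k)\le\varepsilon$, it outputs 0 with probability at most $\beta$.*

**Effect of fixing the number of poison points.** In PIWP the training set is not i.i.d., so neither (7) nor the learner's guarantee applies directly. To repair this, the adversary draws $W$ uniformly from the simplex of probability vectors in $\mathbb R^3$ and replaces the payload by $R^W$, where
$$p_kR^W=(p_k-\eta)R+\eta\,(W_1D_++W_2D_-+W_3R).$$
Let $Q_j^W$ and $P_j^W$ be the resulting distributions. In PIWP the adversary submits $pn$ independent examples from $Q_j^W$.

**Claim 11.** *For each $j$ and $b$, the training sets in the two games, averaged over $W$, have statistical distance at most $14/(\eta\sqrt n)$.*

**Putting it together.** Let $\pi_i$ be the probability that the test outputs 1 when $L$ is trained on $n$ independent examples from $P_i$. By (7), the adversary wins the mixture game with probability
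$$\frac1k\sum_{j=0}^{k-1}\frac{(1-\pi_j)+\pi_{j+1}}2=\frac12+\frac{\pi_k-\pi_0}{2k}.$$
Claim 10 gives $\pi_0\le\delta+\beta$ and $\pi_k\ge1-\delta-\beta$. This proves Theorem 7(a).

For part (b), use the payload $R^W$ and the test for the original chain, with $\varepsilon+2\eta$ in place of $\varepsilon$. Each $P_i^W$ is a convex combination of $P_i,D_+,D_-$, so the new ends lie in the class. Since $\|P_i^W-P_i\|\le2\eta$, excess risk at most $\varepsilon$ on $P_i^W$ implies excess risk at most $\varepsilon+2\eta$ on $P_i$.

Apply the preceding calculation for each $W$ and average. The test does not use $W$, so Claim 11 transfers the result to PIWP. The winning probability there is at least
$$\frac12+\frac{1-\mathbf E_W\big[\delta_n(P_0^W)+\delta_n(P_k^W)\big]-2\beta}{2k}-\frac{14}{\eta\sqrt n}.\tag{8}$$
This proves Theorem 7(b).

For part 1 of Theorem 5, random guessing suffices if $k^*=\infty$. Otherwise, choose a $k^*$-chain with ends in $\mathcal C$ and conflict greater than $\varepsilon$. Fix a permitted $\eta$ and take $\beta=1/n$. The expectation in (8) tends to zero by dominated convergence. ∎

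## VI. A Matching Defense

We first construct the learner on a finite domain, and then pass to $\mathbb R^d$ by discretization.

**Theorem 12 (Defense).** *Let $\mathcal X$ be finite, let $N=2|\mathcal X|$, and let $\omega$ be the largest point mass of $X_+$ or $X_-$. Let $\mathcal C$ be a closed class and $k\in\{1,2,\dots\}\cup\{\infty\}$. Put $\bar\varepsilon=\max_{j<k}\varepsilon_j(\mathcal C)$, with $\bar\varepsilon=0$ if $k=1$.*

*If $\varepsilon>\bar\varepsilon+2\omega$, there are $\gamma>0$ and a learner such that, for every $n$:*

1. *The learner is $(\varepsilon,\,2\sqrt{N/n}/\gamma)$-Bayes optimal for $\mathcal C$.*
2. *Every adversary, even one given the classifier, wins PIWP with probability at most*
$$\frac12+\frac1{2k}+\frac{N^{3/2}}{\gamma\sqrt n}.$$

### A. Defense Description

Regard signed measures on $\mathcal X\times\{0,1\}$ as vectors in $\mathbb R^N$. When $b=0$, the adversary can place the expected empirical distribution only in the compact set
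$$K=\{(1-p)D_{t_0}+pQ:\ Q\text{ a distribution}\}.$$
Changing $b$ to 1 adds $v$. The learner therefore aims to give the same answer at $y$ and $y+v$ for all $y$ near $K$.

Write $K^\gamma$ and $\mathcal C^\gamma$ for the closed $\gamma$-neighborhoods of these sets in $\mathbb R^N$. The next claim says that short progressions can share a classifier.

**Claim 13.** *There is $\gamma\in(0,\min\{1,\varepsilon\})$ with the following property. If $1\le j<k$ and*
$$z,\ z+(j-1)v\in K^\gamma,\qquad z,\ z+jv\in\mathcal C^\gamma,$$
*then some $h:\mathcal X\to\{0,1\}$ has excess risk at most $\varepsilon-\gamma$ at both $z$ and $z+jv$.*

Fix this $\gamma$ and a linear functional $\varphi$ with $\varphi(v)=1$. The learner proceeds as follows.

> 1. Draw $U$ uniformly from $\{0,\dots,k-1\}$. Join $y$ to $y+v$ whenever $y\in K^\gamma$ and $\lfloor\varphi(y)\rfloor\not\equiv U\pmod k$. If $k=\infty$, omit $U$ and the second condition. Call the connected components of this graph on $\mathbb R^N$ *blocks*.
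> 2. Compute the empirical distribution $\hat P$. Draw $Z$ uniformly from $[-\gamma/(2N),\gamma/(2N)]^N$, and find the block $B$ containing $\hat P+Z$.
> 3. Output the lexicographically first classifier with excess risk at most $\varepsilon-\gamma$ at every point of $B\cap\mathcal C^\gamma$.

### B. Evaluating the Defense

**The output exists.** Each block is a progression with step $v$, and it is finite because $K^\gamma$ is bounded. It has at most $k$ points, because $\lfloor\varphi\rfloor$ increases by one at each step.

If $B\cap\mathcal C^\gamma$ has at most one point, (1) provides a classifier with zero excess risk there. Otherwise, let $z$ and $z+jv$ be its first and last points. Then $1\le j<k$, and the edges leaving $z$ and $z+(j-1)v$ show that these two points lie in $K^\gamma$. Claim 13 gives a classifier that works at $z$ and $z+jv$. By convexity of (1), it works at all points between them.

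**Accuracy.** For $n$ independent examples from $P\in\mathcal C$,
$$\mathbf E\|\hat P-P\|\le\sum_{i=1}^N\sqrt{P(i)/n}\le\sqrt{N/n}.\tag{9}$$
By Markov's inequality, $\|\hat P-P\|\le\gamma/2$ except with probability $2\sqrt{N/n}/\gamma$. In that event $\hat P+Z$ is within $\gamma$ of $P$, so it lies in $\mathcal C^\gamma$. The output has excess risk at most $\varepsilon-\gamma$ there, and hence at most $\varepsilon$ on $P$.

**Privacy.** Condition on the adversary's coins. This fixes the poison set; let $Q$ be its empirical distribution. With $z=(1-p)D_{t_0}+pQ\in K$, we have
$$\hat P=z+bv+\xi_b,$$
where $\xi_b$ is $1-p$ times the sampling error of the clean data. By (9), $\mathbf E\|\xi_b\|\le\sqrt{N/n}$.

Translating $Z$ by a fixed vector $\xi$ changes its law by at most $N\|\xi\|/\gamma$ in statistical distance. Replacing $\xi_b$ by zero therefore changes the output law by at most $N^{3/2}/(\gamma\sqrt n)$, for each $b$.

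After this replacement, couple the two cases using the same $Z$ and $U$. They use the points $z+Z$ and $z+Z+v$. Since $z+Z\in K^\gamma$, these points are joined with probability $1-1/k$, in which case the outputs coincide. The two actual output laws are thus within statistical distance
$$\frac1k+\frac{2N^{3/2}}{\gamma\sqrt n}.$$
The probability of guessing $b$ exceeds $\frac12$ by at most half this distance. This proves Theorem 12. ∎

**Passing to $\mathbb R^d$.** Partition $[-\ell,\ell)^d$ into half-open dyadic cubes of side $2^{-\ell}$, and add its complement as one more cell. Split every cell according to $f$ and discard empty cells. These finite partitions refine one another, separate points, and generate the Borel sets.

Let $P^{(\ell)}$ be the distribution that $P$ induces on labeled cells. Let $\omega_\ell$ and $\varepsilon_j^{(\ell)}$ be the largest point mass and the thresholds of the induced finite instance. Its class $\{P^{(\ell)}:P\in\mathcal C\}$ is closed, being either the whole simplex or a continuous image of a compact set.

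**Claim 14.** *Under the hypotheses of Theorem 5:*

*(a) $\omega_\ell\to0$.*

*(b) $\mathsf{Bayes}(P^{(\ell)})$ decreases to $\mathsf{Bayes}(P)$ for every $P$, uniformly on compact classes.*

*(c) $\limsup_\ell\varepsilon_j^{(\ell)}\le\varepsilon_j(\mathcal C)$ for every $j$.*

**Putting it together.** We prove part 2 of Theorem 5. Every $j<k^*$ has $\varepsilon_j(\mathcal C)<\varepsilon$, and only the finitely many $j$ with $p_j\ge0$ can have a nonzero threshold in any of these instances. Choose $\varepsilon'\in(0,\varepsilon)$ larger than all $\varepsilon_j(\mathcal C)$ with $j<k^*$.

By Claim 14(a) and (c), Theorem 12 applies at every sufficiently large level $\ell$, with $k=k^*$ and accuracy $\varepsilon'$. Call the resulting learner $L_\ell$. Choose strictly increasing $n_\ell$ so that both error terms in Theorem 12 are at most $1/\ell$ for $n\ge n_\ell$.

On $n$ examples, our learner takes the largest $\ell$ with $n_\ell\le n$, replaces each instance by its cell, and runs $L_\ell$. If there is no such $\ell$, it outputs a constant classifier. Since $\ell\to\infty$ with $n$, the bound on the winning probability follows. For $P\in\mathcal C$, with probability at least $1-1/\ell$ the output satisfies
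$$\mathsf{Exc}(h,P)\le\varepsilon'+\mathsf{Bayes}(P^{(\ell)})-\mathsf{Bayes}(P).$$
By Claim 14(b), the right side is eventually at most $\varepsilon$, uniformly in $P$ when $\mathcal C$ is compact. ∎

## VII. A Concrete Attack

The optimal payload depends on the conditional label probabilities. We now give an attack that needs only labeled samples and one set of a prescribed mass.

**Selecting Poisoning Points:** Suppose the adversary has a set $S\subseteq\{f=1\}$ with
$$X_+(S)=\frac{2p}{(1-p)(t_0+t_1)}.$$
For example, $S$ could be cut out by a quantile of a continuous feature. Let $D_S$ be $D_+$ conditioned on $S$. The adversary poisons with examples $(x,1-y)$, where $(x,y)\gets D_S$.

**Selecting Query Points:** It queries the model on $q$ fresh examples from $D_S$.

**Guessing the Fraction:** It answers $t_0$ if the model misclassifies more than half of them, and $t_1$ otherwise.

**Proposition 15.** *Let $a=1-2\,\mathsf{Bayes}(D_S)$ and $\lambda=p\Delta/(t_0+t_1)$. Suppose $L$ is $(\varepsilon,\delta)$-Bayes optimal for the two poisoned distributions, with $\varepsilon<a\lambda/2$. Then this adversary wins the mixture game with probability at least*
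$$1-\delta-\exp\big(-2q(a/2-\varepsilon/\lambda)^2\big).$$

In the regime of (6), $\varepsilon_1(\mathcal A)=p\Delta/(\sqrt{t_0}+\sqrt{t_1})^2\le\lambda$. This attack therefore reaches at least an $a/2$ fraction of the optimal threshold. For noiseless labels, the fraction tends to 1 as $t_1/t_0\to1$.

## VIII. Numerical Evaluation

The table evaluates our formulas for $p=0.1$, noiseless labels and the class $\mathcal A$. Its first three frequency pairs come from the experiments of [1]. The entries are rounded excess risks computed from the theorems.

| $t_0$ vs. $t_1$ | Label flipping, $\lambda/2$ | $\varepsilon_1$ | $\varepsilon_2$ | $\varepsilon_3$ |
|---|---|---|---|---|
| 0.40 vs. 0.60 | 1.00% | 1.01% | 0 | 0 |
| 0.30 vs. 0.70 | 2.00% | 2.09% | 0 | 0 |
| 0.10 vs. 0.25 | 2.14% | 2.25% | 0 | 0 |
| 0.49 vs. 0.51 | 0.100% | 0.100% | 0.161% | 0.185% |

In the first three rows, the value falls from 1 to $\frac12$ at $\varepsilon_1$. In the last row, all later thresholds are below $\varepsilon_3$, so the value passes through $1,\frac34,\frac23,\frac12$. The hypothesis of [1] fails in every row, for every $\varepsilon$.

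## IX. Conclusion and Future Work

We have replaced a sufficient condition for property inference from poisoning by the asymptotic value of the game. An optimal adversary divides its budget between a payload, which creates a conflict, and correctly labeled points, which lengthen the chain.

Our defense is information-theoretic. It is designed for a known property and known distributions, and its sample requirement grows with the number of cells. An efficient defense that protects many properties at once remains open. So do the behavior exactly at a threshold and the value of the game for learners that compete with a restricted hypothesis class.

## Appendix: Omitted Proofs

**Proof of Theorem 6.** Since $\Gamma_0=\Gamma_1=0$, it suffices to consider $\theta\in(0,1)$. Put $H=\theta(1-\theta)k\Delta$.

*Upper bound.* Fix a payload $R$. Let $\sigma_+,\sigma_-,r$ be densities of $s_{D_+},s_{D_-},s_R$ with respect to a common measure $\mu$, with $\sigma_+=0$ on $f=0$ and $\sigma_-=0$ on $f=1$. Where both $\sigma_\pm$ vanish, the densities $s,s'$ of the two ends agree and contribute nothing to (2). Elsewhere, define $w(x)$ by $p_kr=-(1-p)w\sigma_\pm$, using the sign for which $\sigma_\pm\ne0$.

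Where $\sigma_+\ne0$, we have
$$s=(1-p)(t_0-w)\sigma_+,\qquad s'=(1-p)(t_0+k\Delta-w)\sigma_+.$$
The integrand of (2) is therefore $(1-p)|\sigma_+|\,T_+(w)$, where
$$T_+(w)=\max\big\{0,\ \min\{(1-\theta)(w-t_0),\ \theta(t_0+k\Delta-w)\}\big\}.$$
Where $\sigma_-\ne0$, it is similarly $(1-p)|\sigma_-|\,T_-(w)$, where
$$T_-(w)=\max\big\{0,\ \min\{\theta(w-1+t_1),\ (1-\theta)(1-t_1+k\Delta-w)\}\big\}.$$
Each $T_\pm$ is a tent function supported in $[0,\infty)$, with peak value $H$ at $u_\pm$. Hence $T_\pm(w)\le H\min\{1,|w|/u_\pm\}$. Set
$$m_\pm=\int\min\{1,|w|/u_\pm\}\,|\sigma_\pm|\,d\mu.$$
Then $m_\pm\le a_\pm$ and $\Gamma_\theta(P_0,P_k)\le(1-p)H(m_++m_-)$. Moreover,
$$u_+m_++u_-m_-\le\int|w|\,(|\sigma_+|+|\sigma_-|)\,d\mu\le\frac{p_k\|s_R\|}{1-p}\le\frac{p_k}{1-p}.$$
This proves the upper bound, without any assumption on atoms.

*Lower bound.* Take feasible $\theta,m_+,m_-$. The measures $|s_{D_\pm}|$ are atomless, so there are sets $S_+\subseteq\{f=1\}$ and $S_-\subseteq\{f=0\}$ with $|s_{D_\pm}|(S_\pm)=m_\pm$.

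Construct $p_kR$ as follows. On $S_\pm$, place the measure $(1-p)u_\pm|s_{D_\pm}|$, giving each point the opposite of its clean Bayes label. This uses mass $(1-p)(u_+m_++u_-m_-)\le p_k$. Give the remaining mass uniformly random labels, so that it does not affect $s_R$. Then $w=u_\pm$ on $S_\pm$ and $w=0$ elsewhere, so $\Gamma_\theta=(1-p)H(m_++m_-)$. This proves (5).

*Closed form.* Let $\kappa=k\Delta/(\sqrt{t_0}+\sqrt{t_0+k\Delta})^2$, which equals the fraction in (6). By Cauchy–Schwarz,
$$\frac{u_+}{\theta(1-\theta)}=\frac{t_0}{\theta}+\frac{t_0+k\Delta}{1-\theta}\ge\big(\sqrt{t_0}+\sqrt{t_0+k\Delta}\big)^2.$$
Thus $H\le\kappa u_+$. Since $1-t_1\ge t_0$, exchanging $\theta$ and $1-\theta$ also gives $H\le\kappa u_-$. The right side of (5) is therefore at most $\kappa p_k$.

For equality, take $\theta=\sqrt{t_0}/(\sqrt{t_0}+\sqrt{t_0+k\Delta})$. Then $H=\kappa u_+$ and $u_+=\sqrt{t_0(t_0+k\Delta)}\ge\sqrt{t_0t_1}$. By hypothesis, the choice $m_+=p_k/((1-p)u_+)$, $m_-=0$ is feasible, and it attains $\kappa p_k$. ∎

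**Proof of Corollary 8.** The 1-chain with payload $(X_+,1)$ has both ends in $\mathcal D_f$. On $f=1$, the density of $s_{P_b}$ with respect to $X_+$ is
$$(1-p)t_b\,\mathsf{crt}(x,D_+)-p.$$
On $C_\tau$, this is at most $-2\tau t_0$ for $b=0$ and greater than $2\tau t_1$ for $b=1$. By (2),
$$\Gamma_{1/2}(P_0,P_1)\ge\tau t_0X_+(C_\tau)>2\varepsilon.$$
Now apply Theorem 7(a) with $k=1$ and accuracy $2\varepsilon$. ∎

**Proof of the assertion in Remark 9.** Let $P=\alpha_1(X_+,1)+\alpha_2D_++\alpha_3D_-$ be an end of a chain. It suffices to show that the clean labeling function is Bayes optimal for $P$, since both ends then share a Bayes classifier.

This is immediate if $D_+$ always has label 1. Otherwise, (7) gives $P\ge(1-p)D_{t_b}$ for some $b$. Evaluating on $\{f=1,y=0\}$ and on $\{f=0\}$ yields $\alpha_2\ge(1-p)t_b$ and $\alpha_3\ge(1-p)(1-t_b)$. Hence $\alpha_1\le p<(1-p)t_0\le\alpha_2$, so the clean label remains the more likely one. ∎

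**Proof of Claim 10.** Let $\rho=\nu(h\ne g)$. On $\{ss'<0\}$, the Bayes label is $g$ for $P_0$ and $1-g$ for $P_k$. By (1) and the definition of $\nu$,
$$(1-\theta)\mathsf{Exc}(h,P_0)\ge\Gamma\rho,\qquad\theta\,\mathsf{Exc}(h,P_k)\ge\Gamma(1-\rho).$$
The first hypothesis therefore gives $\rho\le(1-\theta)\varepsilon/\Gamma$, and the second gives $\rho\ge1-\theta\varepsilon/\Gamma$. These bounds differ by $1-\varepsilon/\Gamma$, and the test uses their midpoint. By Hoeffding's inequality, it errs with probability at most $\exp(-q(1-\varepsilon/\Gamma)^2/2)\le\beta$. ∎

**Proof of Claim 11.** In either game, the examples can be generated in three stages.

1. Each example independently receives a type in $\{1,2,3,*\}$. Type $*$ stands for the term $W_1D_++W_2D_-+W_3R$ of its distribution. Types $1,2,3$ stand for the remaining multiples of $D_+,D_-,R$. This stage is independent of $W$.
2. Each example of type $*$ is reassigned to type $i$ with probability $W_i$.
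3. Each example is drawn from $D_+$, $D_-$ or $R$ according to its type, and the examples are shuffled.

Given the final type counts, the training set has the same law in both games. It therefore suffices to compare these counts.

Let $\mathbf c$ count types $1,2,3$ after the first stage, and let $M=n-\sum_ic_i$. The second stage adds any given triple $(m_1,m_2,m_3)$ of sum $M$ with probability
$$\frac{M!}{m_1!\,m_2!\,m_3!}\,\mathbf E\big[W_1^{m_1}W_2^{m_2}W_3^{m_3}\big]=\frac{2\,M!}{(M+2)!}.$$
Given $\mathbf c$, the final counts are thus uniform on
$$T_{\mathbf c}=\Big\{\mathbf x\in\mathbb Z^3:\ \mathbf x\ge\mathbf c,\ \sum_ix_i=n\Big\},$$
a set of size $\binom{M+2}2$.

Take independent copies $(\mathbf c,M)$ from the mixture game and $(\mathbf c',M')$ from PIWP. Put $G=\|\mathbf c-\mathbf c'\|_1$ and $\bar M=\max\{M,M'\}$. The intersection $T_{\mathbf c}\cap T_{\mathbf c'}$ is the set associated with the coordinatewise maximum of $\mathbf c$ and $\mathbf c'$. If $G\le\bar M$, it has at least $\binom{\bar M-G+2}2$ elements. The statistical distance between the two uniform laws is then at most
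$$1-\Big(1-\frac G{\bar M+1}\Big)\Big(1-\frac G{\bar M+2}\Big)\le\frac{2G}{M+1}.$$
The last bound is trivially valid if $G>\bar M$.

The variables $c_i$ and $c_i'$ are sums of independent indicators and have the same mean. Hence
$$\mathbf E\,G\le\sum_{i=1}^3\sqrt{2\,\mathbf E\,c_i}\le\sqrt{6n}.$$
Also $M\sim\mathrm{Bin}(n,\eta)$, so Chebyshev's inequality gives $\Pr[M<\eta n/2]\le4/(\eta n)$. Averaging over $\mathbf c$ and $\mathbf c'$ bounds the statistical distance by
$$\frac4{\eta n}+\frac{4\sqrt{6n}}{\eta n}\le\frac{14}{\eta\sqrt n}.\qquad∎$$

**Proof of Claim 13.** Fix $\zeta$ with $\bar\varepsilon<\zeta<\varepsilon-2\omega$. The set $K^\gamma$ has diameter at most $2p+2\gamma$, and $\|v\|=2(1-p)\Delta$. For $\gamma\le1$, the hypotheses therefore imply
$$j(1-p)\Delta\le p+\gamma+(1-p)\Delta\le2.\tag{10}$$

We first show that, for all sufficiently small $\gamma$, they also imply $\Gamma(z,z+jv)\le\zeta$. Otherwise, take counterexamples with $\gamma\to0$. By (10) and boundedness, a subsequence has constant $j$ and convergent $z$. Its limit satisfies
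$$z,\ z+(j-1)v\in K,\qquad z,\ z+jv\in\mathcal C,\qquad\Gamma(z,z+jv)\ge\zeta.$$
On $f=1$, the condition $z\in K$ gives $z\ge(1-p)t_0D_+$. On $f=0$, the condition $z+(j-1)v\in K$ gives $z\ge(1-p)(1-t_1+j\Delta)D_-$. By (4), $z$ and $z+jv$ are the ends of a $j$-chain. Thus $\varepsilon_j(\mathcal C)\ge\zeta>\bar\varepsilon$, a contradiction.

Fix such a $\gamma<\min\{1,\varepsilon-2\omega-\zeta\}$, and let $z,j$ satisfy the hypotheses. The objective in Definition 3 is affine in each of $h$ and $\theta$. By von Neumann's minimax theorem, some $h\in[0,1]^{\mathcal X}$ has excess risk at most $\zeta$ at both $z$ and $z+jv$.

It remains to round $h$. Put $s=s_z$, $s'=s_{z+jv}$ and $S=\{ss'<0\}$. At each point outside $S$, fix a label that costs nothing under either vector. The values of $h$ on $S$ that keep both excess risks at most $\zeta$ form a nonempty polytope, cut from $[0,1]^S$ by two linear inequalities. A vertex of this polytope has at most two fractional coordinates.

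Rounding one such coordinate $x$ to the nearest integer increases either excess risk by at most
$$\tfrac12\max\{|s(x)|,|s'(x)|\}\le\tfrac12|s(x)-s'(x)|\le\tfrac12\,j(1-p)\Delta\,\omega\le\omega,$$
using (10). The rounded classifier has both excess risks at most $\zeta+2\omega\le\varepsilon-\gamma$. ∎

**Proof of Claim 14.** (a) Suppose this fails. The largest cell mass is nonincreasing in $\ell$, so one of $X_\pm$ has a cell of mass at least some $c>0$ at every level. By König's lemma, there is a nested sequence of such cells. Their intersection has mass at least $c$ and contains at most one point. This contradicts atomlessness.

(b) The number $\mathsf{Bayes}(P^{(\ell)})$ is the least risk of a classifier that is constant on cells. It is therefore nonincreasing in $\ell$ and at least $\mathsf{Bayes}(P)$. Finite unions of cells form an algebra generating the Borel sets, so they approximate in measure the set on which a Bayes classifier equals 1. This gives convergence. The maps $P\mapsto\mathsf{Bayes}(P^{(\ell)})$ are all 1-Lipschitz, so the convergence is uniform on compact classes.

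(c) We may assume $p_j\ge0$. First let $\mathcal C=\mathcal A$. By (b), discretization cannot increase $a_+$ or $a_-$, and the right side of (5) is nondecreasing in both. Theorem 6 gives $\varepsilon_j^{(\ell)}\le\varepsilon_j(\mathcal A)$.

Now let $\mathcal C$ be compact and convex. Chains with ends in the class exist, for example with payload $D_+$. For each $\ell$, choose $F_\ell,F_\ell'\in\mathcal C$ whose level-$\ell$ discretizations are the ends of a $j$-chain with conflict at least $\varepsilon_j^{(\ell)}-1/\ell$. Pass to a subsequence along which $\varepsilon_j^{(\ell)}$ tends to its limit superior, $F_\ell\to F\in\mathcal C$, and $F_\ell'\to F'\in\mathcal C$.

On any fixed finite union of labeled cells, the relations (4), with $j$ in place of $k$, hold for $F_\ell,F_\ell'$ once $\ell$ is large. They pass to the limit, and they extend to all Borel sets by the monotone class theorem. So $F$ and $F'$ are the ends of a $j$-chain.

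All mixtures of $F_\ell$ and $F_\ell'$ lie in $\mathcal C$. By (3), the uniform convergence in (b), and continuity of $\Gamma$, the discretized conflicts converge to $\Gamma(F,F')\le\varepsilon_j(\mathcal C)$. ∎
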